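# Beyond the oracle property in sparse functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional linear model whose coefficient function is a combination of a few unknown eigenfunctions of the covariance operator of the regressor. Lee and Park (2012) showed that penalized estimators match the oracle that knows the relevant indices. We prove that this oracle is inefficient, find the efficiency bound, and attain it with the indices, the law of the regressor and the error density all unknown. The regressor needs only a finite fourth moment, and neither eigenvalue spacings nor a dimension cut-off are required. For Gaussian data we also let the indices grow almost as fast as $\sqrt n$, beyond which they cannot be identified. In this range we obtain a selection threshold with optimal constant and the exact minimax prediction error. The latter can be smaller than the error of the oracle by a factor of nearly $\sqrt n$.

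*AMS subject classifications:* primary 62J07; secondary 62H25, 62G20.

*Keywords:* Karhunen–Loève expansion; Oracle properties; Semiparametric efficiency; Support recovery.

## 1. Introduction

We consider a scalar response $Y$ and a random function $X$ related by $E(Y|X)=\alpha+\int\beta X$, where $\beta$ is generated by the basis functions with indices in an unknown set $J$. Lee and Park [12] fitted the first $k$ basis functions by least squares with a weighted $L_1$ penalty. Their main result, Theorem 2 for a known basis and Theorem 5 for the Karhunen–Loève basis, says that the fit identifies $J$ and is asymptotically equivalent to the oracle, that is, to least squares on the components in $J$. Their Theorem 7 lets $J$ grow with the sample size $n$.

We strengthen this result in three ways. First, the oracle property for fixed $J$ holds in both bases with no upper bound on $k$ and under weaker conditions on the weights. Second, and this is our main theorem, the Karhunen–Loève oracle can be beaten. It estimates the relevant eigenfunctions from the regressors alone, although under sparsity the responses also carry information about them. A one-step correction recovers all of this information and attains the local asymptotic minimax bound. Third, for Gaussian data and growing $J$ we give matching upper and lower bounds for selection and prediction. With eigenvalues $j^{-a}$, $a>1$, the largest admissible index rises from $o(n^{1/(4a)})$ in [12] to $o(\sqrt n/\log n)$.

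The closest earlier work concerns the finite-dimensional version of the model, known as the relevant components or predictor envelope model. Helland [6], Helland and Almøy [7] and Cook et al. [3] studied maximum likelihood in it under normality. The observation that the responses help to estimate the relevant subspace belongs to that literature, and for finite-dimensional normal data our bound is the variance of their estimator. Functional envelopes were developed in [15,18,19]. In particular, Wu et al. [18] proved root-$n$ consistency after projecting $X$ on a fixed finite-dimensional space assumed to contain $\beta$. Ma et al. [13] treated semiparametric efficiency in a different, finite-dimensional, inner envelope model. We know of no earlier efficiency bound or efficient estimator for the present model with a functional regressor of unknown law. The work on principal component regression in [5,8,10], and on its thresholded form in [14], gives rates or risk bounds up to multiplicative factors, rather than selection thresholds or exact minimax constants.

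Section 2 treats fixed $J$ and Section 3 growing $J$. Section 4 evaluates the gain in two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Methodology and theory

### 2.1. Sparse functional linear model

We observe $n$ independent copies of $(X,Y)$, where $X$ takes values in $H=L_2[0,1]$ and
$$Y=\alpha+\langle\beta,X\rangle+\varepsilon .$$
Here $E\|X\|^2<\infty$, and $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\mu=EX$. Let $K$ be the covariance operator of $X$, with eigenvalues $\pi_1\ge\pi_2\ge\cdots$, eigenfunctions $\psi_j$ and scores $\zeta_j=\langle X-\mu,\psi_j\rangle$. The prediction error of an estimator $b$ is
$$\mathrm{PE}(b)=\langle K(b-\beta),b-\beta\rangle .$$
For the Karhunen–Loève basis we assume the following.

**(A1)** $E\|X\|^4<\infty$, and $\beta\ne0$ is a finite linear combination of eigenfunctions with positive eigenvalues.

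Let $J$ be the set of $j$ such that $\beta$ has a nonzero projection on the eigenspace of $\pi_j$. Then $\beta=\sum_{j\in J}\beta_j\psi_j$. Ties are allowed, and in their absence $J=\{j:\beta_j\neq0\}$.

Let $P$ be the projection on $\mathrm{span}\{\psi_j:j\in J\}$, $Q=\mathrm{Id}-P$, and $K_J^{-1}=\sum_{j\in J}\pi_j^{-1}\psi_j\otimes\psi_j$. Positive eigenvalues of a compact operator are isolated, so $R_r=(\pi_r-K)^{-1}Q$ is bounded for $r\in J$. Define
$$W=\sum_{r\in J}\beta_r\zeta_rR_r(X-\mu),\qquad V=E(W\otimes W). \tag{2.1}$$
Then $EW=0$, $W=QW$, and $V$ has finite trace.

Let $\hat K$ be the sample covariance operator, with ordered eigenpairs $(\hat\pi_j,\hat\psi_j)$. Put $\hat c=n^{-1}\sum_i(Y_i-\bar Y)(X_i-\bar X)$ and $c_j=\langle\hat c,\hat\psi_j\rangle$. The oracle of [12] is
$$\hat\beta_{\rm or}=\sum_{j\in J}\hat\pi_j^{-1}c_j\hat\psi_j .$$

### 2.2. Penalized least squares

The criterion in [12] is
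$$\frac1n\sum_{i=1}^n\Big(Y_i-\bar Y-\sum_{j\le k}b_j\langle X_i-\bar X,\phi_j\rangle\Big)^2+\sum_{j\le k}\hat w_j|b_j|. \tag{2.2}$$

**Theorem 1.** *Suppose that one of the following holds.*

*(a) The $\phi_j$ are known functions of norm one, $\beta=\sum_{j\in J}\beta_j\phi_j$ with $J$ finite, and $(\langle K\phi_j,\phi_l\rangle)_{j,l\in J}$ is nonsingular.*

*(b) $\phi_j=\hat\psi_j$ and (A1) holds.*

*Let $k=k_n\ge\max J$ be arbitrary, and let the nonnegative weights satisfy*
$$\sqrt n\max_{j\in J}\hat w_j\overset p\to0,\qquad \sqrt n\min_{j\le k,\,j\notin J}\hat w_j\overset p\to\infty .$$
*Then, with probability tending to one, the minimizer of (2.2) is unique and vanishes off $J$. Its coefficients differ from those of least squares on $J$ by $o_p(n^{-1/2})$.*

In [12], $\sqrt n\,\hat w_j$ for $j\notin J$ must outgrow at least the condition number of the $k\times k$ Gram matrix in case (a), and $k^{(a+1)/2}$ in case (b). Case (b) also requires $\pi_j-\pi_{j+1}\ge Cj^{-a-1}$, $E\zeta_j^4\le C\pi_j^2$ and $k^{2(a+1)}=o(n)$ there. Theorem 1 removes all these conditions.

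### 2.3. A one-step correction

Take $\lambda_n\to0$ with $\sqrt n\lambda_n\to\infty$, for instance $\lambda_n=n^{-1/3}$, and set
$$\hat J=\{j:\hat\pi_j>0,\ |\hat\pi_j-\hat\pi_l|\le\lambda_n\text{ for some }l\text{ with }|c_l|>\lambda_n\}.$$
Let $\tilde\beta=\sum_{j\in\hat J}\hat\pi_j^{-1}c_j\hat\psi_j$ and $e_i=Y_i-\bar Y-\langle\tilde\beta,X_i-\bar X\rangle$. Compute $\hat W_i$ from (2.1) with $(\hat J,\tilde\beta,\hat K,X_i-\bar X)$ in place of $(J,\beta,K,X-\mu)$, and put $\hat V=n^{-1}\sum_i\hat W_i\otimes\hat W_i$. Our estimator is
$$\hat\beta=\tilde\beta+\hat\Omega\,\frac1n\sum_{i=1}^n\hat\ell(e_i)(X_i-\bar X),\qquad 
\hat\Omega=\hat I^{-1}\hat K_{\hat J}^{-1}+(\mathrm{Id}+\hat I\hat V\hat K)^{-1}\hat V. \tag{2.3}$$
The last inverse exists because $\hat V\hat K$ has nonnegative spectrum. There are two choices of $(\hat\ell,\hat I)$.

*Least squares version.* Take $\hat I^{-1}=n^{-1}\sum_ie_i^2$ and $\hat\ell(y)=\hat Iy$. For this version we write $I=\sigma^{-2}$ and $\ell(y)=Iy$.

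*Adaptive version.* Here we assume:

**(A2)** $\varepsilon$ has an unknown absolutely continuous density $f$ with score $\ell=-f'/f$ and $I=E\ell(\varepsilon)^2<\infty$.

Fix twice continuously differentiable, compactly supported functions $h_1=0,h_2,\dots$ that are uniformly dense in $C_c(\mathbb R)$. Let $\mathcal H_n$ consist of those $h_m$, $m\le\log n$, for which $|h_m|$, $|h_m'|$ and $|h_m''|$ are bounded by $\log n$. Compute residuals $e_i^\circ$ as above from the first $N=\lfloor n^{1/3}\rfloor$ observations alone. Let $\hat\ell$ minimize
$$N^{-1}\sum_{i\le N}\{h(e_i^\circ)^2-2h'(e_i^\circ)\}$$
over $h\in\mathcal H_n$, and put $\hat I=n^{-1}+n^{-1}\sum_{i\le n}\hat\ell(e_i)^2$. The criterion is that of Cox [4], and the use of a small training sample follows Bickel [1].

### 2.4. Efficiency when J is fixed and finite

Define
$$\Omega_{\rm or}=\sigma^2K_J^{-1}+V,\qquad \Omega=I^{-1}K_J^{-1}+(\mathrm{Id}+IVK)^{-1}V .$$
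Let $\nu_1,\nu_2,\dots$ be the eigenvalues of $K^{1/2}VK^{1/2}$.

**Theorem 2.** *Assume (A1), and also (A2) for the adaptive version. Then:*

*(i) $\Pr(\hat J=J)\to1$.*

*(ii) In the Hilbert space $H$,*
$$\sqrt n(\hat\beta_{\rm or}-\beta)\overset d\to N(0,\Omega_{\rm or}),\qquad \sqrt n(\hat\beta-\beta)\overset d\to N(0,\Omega).$$
*Moreover $\Omega\le\Omega_{\rm or}$, and $\Omega\neq\Omega_{\rm or}$ whenever $V\ne0$.*

*(iii) With independent standard normal $g_i$ and an independent $\chi^2_{|J|}$ variable,*
$$n\,\mathrm{PE}(\hat\beta_{\rm or})\overset d\to\sigma^2\chi^2_{|J|}+\sum_i\nu_ig_i^2,\qquad 
n\,\mathrm{PE}(\hat\beta)\overset d\to I^{-1}\chi^2_{|J|}+\sum_i\frac{\nu_i}{1+I\nu_i}\,g_i^2 .$$

The case $V=0$ is degenerate. It is excluded as soon as one nonconstant score outside $J$ is independent of the scores in $J$, or has a joint density with them. Thus the least squares version improves strictly on the oracle under a subset of the assumptions of [12, Theorem 5].

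The next theorem shows that no further improvement is possible, even when $J$ is known. Let $s_1,s_2,\dots$ be bounded functions forming an orthonormal basis of the centered square integrable functions of $X$. Fix $m$. For small $u=(t,h)\in\mathbb R^m\times PH$, perturb the model as follows.

- The law of $X$ is multiplied by the density $1+\sum_{a\le m}t_as_a$.
- The coefficient function is $\beta_u=P^{(t)}(\beta+h)$, where $P^{(t)}$ projects on the eigenfunctions of the new covariance operator with indices in $J$.
- The error law is unchanged, and the intercept is $\alpha-\langle\beta_u-\beta,\mu\rangle$.

Each perturbed model is sparse in its own Karhunen–Loève basis, with support contained in $J$. Write $E_u$ for its expectation.

**Theorem 3.** *Assume (A1) and (A2). Let $B$ be a bounded operator on $H$, let $w\ge0$ be bounded, continuous and nondecreasing, and let $G\sim N(0,\Omega)$ with $I$ as in (A2). Every sequence of estimators $T_n$ satisfies*
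$$\sup_m\ \sup_{U\ \rm finite}\ \liminf_{n\to\infty}\ \max_{u\in U}E_{u/\sqrt n}\,w\big(\sqrt n\|B(T_n-\beta_{u/\sqrt n})\|\big)\ \ge\ Ew(\|BG\|).$$
*Equality holds for the adaptive version of $\hat\beta$. For normal errors it also holds for the least squares version.*

The choices $B=\mathrm{Id}$ and $B=K^{1/2}$ correspond to estimation and prediction.

## 3. When J grows with the sample size

Now $K$ and $\beta\neq0$ may depend on $n$, while $\sigma$ is fixed. Let $k_J=\max J$. Constants $c,C>0$ do not depend on $n$.

**(B1)** $X$ and $\varepsilon$ are Gaussian, and $\langle K\beta,\beta\rangle\le C$.

**(B2)** $\pi_j-\pi_l\ge c\,\pi_j(l-j)/l>0$ for all $l>j$, and $\sum_{l>j}\pi_l\le Cj\pi_j$ for all $j$.

**(B3)** The cut-off $k$ satisfies $k_J=o(k)$ and $k\log n=o(\sqrt n)$.

Condition (B2) covers $\pi_j=j^{-a}$ with $a>1$ and $\pi_j=e^{-aj}$ with $a>0$. Put
$$\theta_j=\pi_j^{1/2}\beta_j,\qquad a_{jl}=\frac{\pi_j}{\pi_j-\pi_l},\qquad \tau_j^2=\sum_{r\in J\setminus\{j\}}a_{jr}^2\theta_r^2,\qquad v_j^2=\sigma^2+\tau_j^2 .$$
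The quantity $\tau_j^2/n$ is the variance of the signal that leaks into the $j$th empirical component from the other components.

### 3.1. Selection

Let $z_j=\hat\pi_j^{-1/2}c_j$, and let $\hat\sigma^2$ be the mean squared residual from regression on the first $k$ empirical scores. For $A\subset\{1,\dots,k\}$ put
$$\hat\tau_j(A)^2=\sum_{l\in A\setminus\{j\}}\frac{\hat\pi_j^2z_l^2}{(\hat\pi_j-\hat\pi_l)^2},\qquad \hat v_j^2=\hat\sigma^2+\hat\tau_j(\{1,\dots,k\})^2 .$$
Fix $\delta\in(0,1)$ and select
$$\check J=\{j\le k:\sqrt n|z_j|>(1+\delta)\hat v_j\sqrt{2\log k}\}.$$
With $q_n=\sqrt{2\log k}+\sqrt{2\log|J|}$, the signal condition is:

**(B4)** $\liminf_n\min_{j\in J}\sqrt n|\theta_j|/(v_jq_n)>1+\delta$.

**Theorem 4.** *Under (B1)–(B4), $\Pr(\check J=J)\to1$.*

For Gaussian data with $\pi_j=j^{-a}$, the assumptions of [12, Theorem 7] imply ours. Their (D3′) gives (B3), but forces $k_J=o(n^{1/(4a)})$. Their (D5) bounds $\langle K\beta,\beta\rangle$ and all $\tau_j$. Condition (B4) then asks only for $|\beta_j|\ge Cj^{a/2}(\log k/n)^{1/2}$ on $J$, whereas their (D6) asks for $|\beta_j|\gg k^{(a+1)/2}n^{-1/2}$.

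The form of $q_n$ is familiar from the Gaussian sequence model [2]. The next theorem shows that the constant in (B4), the term $\tau_j$ and the power of $n$ in (B3) are all needed.

**Theorem 5.** *Let the data be Gaussian and assume (B2).*

*(i) Let $k\to\infty$, $k\log n=o(\sqrt n)$, $p=\lfloor k/\log k\rfloor$ and $1\le s\le p/2$. Let $J$ range over the subsets of $\{1,\dots,p\}$ of size $s$, with $\sqrt n\theta_j=(1-\delta)\sigma q_n$ on $J$. Then $\max_{j\le k}\tau_j\to0$, and every selector $J_n$ satisfies $\min_J\Pr(J_n=J)\to0$, even if $K$ is known.*

*(ii) Assume (B1) and (B3). Fix $M>0$ and let $j=j_n\le k$ lie outside $J$. There is a Gaussian model with the same eigenvalues, support contained in $J\cup\{j\}$ and $\sqrt n\theta_j'\ge Mv_j$ for large $n$, such that no test between the two models has both error probabilities tending to zero.*

*(iii) If $\pi_j=j^{-a}$ and $r\ge c\sqrt n$, no test consistently separates $J=\{r\}$ from $J=\{r+1\}$, however large the nonzero coefficient is.*

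### 3.2. Prediction

Let $\omega_j=1$ for $j\in J$ and $\omega_j=\tau_j^2/v_j^2$ otherwise. Estimate these by $\hat\omega_j=1$ for $j\in\check J$ and $\hat\omega_j=\hat\tau_j(\check J)^2/\{\hat\sigma^2+\hat\tau_j(\check J)^2\}$ otherwise. The diagonal analogue of (2.3) is
$$\check\beta=\sum_{j\le k}\hat\omega_j\hat\pi_j^{-1}c_j\hat\psi_j .$$
Define
$$d=|J|+\sum_{j\notin J}\frac{\tau_j^2}{\sigma^2+\tau_j^2},\qquad d_{\rm or}=|J|+\sum_{j\notin J}\frac{\tau_j^2}{\sigma^2}.$$

**Theorem 6.** *Under (B1)–(B4), there are standard normal vectors $g,g'$ in $\mathbb R^k$ such that*
$$n\,\mathrm{PE}(\check\beta)=\sigma^2\sum_{j\le k}\omega_jg_j^2+o_p(d),$$
$$n\,\mathrm{PE}(\hat\beta_{\rm or})=\sigma^2\sum_{j\in J}g_j'^2+\sum_{j\le k,\,j\notin J}\tau_j^2g_j'^2+o_p(d_{\rm or}).$$
*In particular, $n\,\mathrm{PE}(\check\beta)/(\sigma^2d)\overset p\to1$ if $d\to\infty$.*

For the lower bound, let $H_k=\mathrm{span}(\psi_1,\dots,\psi_k)$ and $\beta(t)=\beta+\sum_{r\in J}t_r\pi_r^{-1/2}\psi_r$. Let $\Theta_n$ be the set of Gaussian models $(OKO^*,O\beta(t))$, where $O$ rotates $H_k$ and fixes its complement, and $|t_r|\le n^{-1/2}(\log k)^{1/4}$. By (B4), $t_r/\theta_r\to0$ uniformly. Hence every sequence from $\Theta_n$ satisfies (B1)–(B4) and has the same $d$ up to a factor $1+o(1)$. The last assertion of Theorem 6 therefore holds uniformly over $\Theta_n$.

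**Theorem 7.** *Assume (B1)–(B4) and $d\to\infty$. For every $c_0\in(0,1)$ and every sequence of estimators $T_n$,*
$$\inf_{\Theta_n}\Pr\{n\,\mathrm{PE}(T_n)\le c_0\sigma^2d\}\to0 .$$

Thus $\sigma^2d/n$ is the exact minimax prediction error in probability. Knowledge of $J$ and of all the eigenvalues would not lower it.

## 4. Numerical properties

The following values are evaluations of the formulas above, not simulations. When the scores are independent, the nonzero $\nu_i$ in Theorem 2 are the $\tau_j^2$, $j\notin J$.

Take the design of [12, Section 4.2] with $a=1.2$ and $\sigma=0.5$, where $J=\{1,2,3,5,10\}$. The five coefficients contribute $5\sigma^2=1.25$ to the mean of the limit law of $n\,\mathrm{PE}$. The single omitted index $j=4$ contributes $\tau_4^2\approx10.14$ for the oracle, but only about $0.24$ for the least squares version of $\hat\beta$.

Next take $\pi_j=j^{-a}$, $J=\{r\}$ and $\theta_r=\sigma=1$, with $r\to\infty$ and $r\log n=o(\sqrt n)$. Then $\tau_j^2=\{1-(j/r)^a\}^{-2}$ for $j\ne r$, so
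$$d_{\rm or}\sim\frac{2r^2}{a^2}\sum_{i\ge1}i^{-2},\qquad d\sim r\int_0^\infty\frac{dy}{1+(1-y^a)^2}.$$
The oracle loses a factor of order $r$, and so does not even attain the optimal rate.

## 5. Concluding remarks

When the basis is estimated, the proper benchmark is $\Omega$, or $\sigma^2d/n$ for growing $J$, rather than the oracle. The estimators attaining it give nonzero weight to unselected empirical components. The support is reported separately by $\hat J$ or $\check J$.

Some limitations remain. Section 3 uses normality, which [12, Theorem 7] does not, and a logarithmic gap separates (B3) from Theorem 5(iii). The constant in (B4) cannot be lowered in general, but when $\tau_j$ dominates $\sigma$ we show only that the scale $v_j/\sqrt n$ is unavoidable. Finally, like the oracle property itself, Theorem 2 is not uniform over coefficients that tend to zero.

## Appendix

We take $\mu=0$ and $\alpha=0$ without loss of generality. Put $\Delta=\hat K-K$ and $\bar g=n^{-1}\sum_i\varepsilon_i(X_i-\bar X)$. Then $\hat c=\hat K\beta+\bar g$ and $\|\bar g\|=O_p(n^{-1/2})$. Under (A1), also $\|\Delta\|=O_p(n^{-1/2})$.

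### A.1. Expansion of the oracle

For each distinct value $\pi$ in $\{\pi_r:r\in J\}$, let $P_\pi$ be its eigenprojection and $R_\pi=(\pi-K)^{-1}Q$. For another covariance operator $K'$, define $P_\pi',P',Q'$ from the eigenfunctions with the same indices, and let $R_\pi'=(\pi-K')^{-1}Q'$.

**Lemma 1.** *Under (A1), as $\|K'-K\|\to0$, we have $P_\pi'\to P_\pi$ and $R_\pi'\to R_\pi$ in norm, and*
$$P'\beta-\beta=\sum_{r\in J}\beta_rR_r(K'-K)\psi_r+o(\|K'-K\|).$$

**Proof.** By Weyl's inequality each ordered eigenvalue moves by at most $\|K'-K\|$. Hence, near $K$, each of $P_\pi'$ and $R_\pi'$ equals $F(K')$ for a fixed continuous real function $F$. The map $K'\mapsto F(K')$ is norm continuous, by polynomial approximation. Next, $(K'-\pi)P_\pi\beta=(K'-K)P_\pi\beta$ gives
$$Q'P_\pi\beta=-R_\pi'(K'-K)P_\pi\beta .$$
Summing over $\pi$ completes the proof. □

Apply the lemma to $K'=\hat K$, writing hats for primes. Since $\hat\beta_{\rm or}=\hat P\beta+\hat K_J^{-1}\bar g$ and $R_rK\psi_r=0$,
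$$\hat\beta_{\rm or}-\beta=\frac1n\sum_{i=1}^n(W_i+\varepsilon_iK_J^{-1}X_i)+o_p(n^{-1/2}). \tag{A.1}$$

### A.2. Proof of Theorem 1

In both cases the Gram matrix on $J$ has a nonsingular limit, and least squares on $J$ estimates $\beta$ with error $O_p(n^{-1/2})$. Let $b^\circ$ minimize (2.2) among vectors supported on $J$. Its stationarity equations show that it differs from least squares by $O_p(\max_J\hat w_j)=o_p(n^{-1/2})$. With $\beta^\circ=\sum_Jb_j^\circ\phi_j$, it follows that
$$\varrho=\hat c-\hat K\beta^\circ=\bar g-\hat K(\beta^\circ-\beta)=O_p(n^{-1/2}).$$
The $j$th partial derivative of the quadratic part of (2.2) at $b^\circ$ is $-2\langle\varrho,\phi_j\rangle$. This is bounded by $2\|\varrho\|$ for all $j$ at once. By convexity, the criterion at any $b$ exceeds its value at $b^\circ$ by at least $\sum_{j\notin J}(\hat w_j-2\|\varrho\|)|b_j|$. With probability tending to one all these brackets are positive, and then $b^\circ$ is the only minimizer. □

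### A.3. Proof of Theorem 2

*Selection.* Lemma 1 gives
$$\sum_{j\notin J}c_j^2=\|\hat K\hat Q\beta+\hat Q\bar g\|^2=O_p(n^{-1}),\qquad \hat P_\pi\hat c\overset p\to\pi P_\pi\beta\ne0 .$$
So, with probability tending to one, $\{l:|c_l|>\lambda_n\}$ lies in $J$ and meets each block of tied eigenvalues in $J$. Within such a block the empirical eigenvalues differ by $O_p(n^{-1/2})=o_p(\lambda_n)$, while their distance from all others stays bounded away from zero. This proves (i), and (A.1) holds for $\tilde\beta$.

Grouping the terms of $\hat W_i$ by blocks and using Lemma 1, we get $\|\hat W_i-W_i\|\le o_p(1)(1+\|X_i\|^2)$ uniformly in $i$. The law of large numbers then gives $\|\hat V-V\|\overset p\to0$.

*The score.* We claim that $\hat I\overset p\to I$ and
$$\frac1n\sum_i\hat\ell(e_i)(X_i-\bar X)=\frac1n\sum_i\ell(\varepsilon_i)X_i-IK(\tilde\beta-\beta)+o_p(n^{-1/2}). \tag{A.2}$$
For the least squares version the left side equals $\hat I\{\bar g-\hat K(\tilde\beta-\beta)\}$, and the claim follows.

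For the adaptive version, write $\|\cdot\|_f$ for the $L_2(f)$ norm. Integration by parts gives $E\{h(\varepsilon)^2-2h'(\varepsilon)\}=\|h-\ell\|_f^2-I$. Also $N^{-1}\sum_{i\le N}|e_i^\circ-\varepsilon_i|=O_p(N^{-1/2})$. By Chebyshev's inequality and a union bound, the training criterion differs from this expectation by $O_p(N^{-1/2}\log^3n)$, uniformly on $\mathcal H_n$. The $h_m$ are dense in $L_2(f)$, so $\|\hat\ell-\ell\|_f\overset p\to0$. Consequently $\int\hat\ell'f=\int\hat\ell\ell f\overset p\to I$. The same uniform bound on the full sample gives $\hat I\overset p\to I$.

Expand $\hat\ell(e_i)$ about $\varepsilon_i$, using $e_i-\varepsilon_i=-\bar\varepsilon-\langle\tilde\beta-\beta,X_i-\bar X\rangle$. The quadratic remainder contributes $O_p(n^{-1}\log n)$ to (A.2). A union bound over $\mathcal H_n$ shows that
$$\frac1n\sum_i\hat\ell'(\varepsilon_i)(X_i-\bar X)\overset p\to0,\qquad 
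\frac1n\sum_i\hat\ell'(\varepsilon_i)(X_i-\bar X)\otimes(X_i-\bar X)\overset p\to IK .$$
So the linear term contributes $-IK(\tilde\beta-\beta)+o_p(n^{-1/2})$.

It remains to bound $n^{-1}\sum_i(\hat\ell-\ell)(\varepsilon_i)(X_i-\bar X)$. We may center $\hat\ell-\ell$ under $f$ without changing this sum, after which the part involving $\bar X$ is $o_p(n^{-1/2})$. The terms with $i\le N$ contribute $O_p(N\log n/n)$. Conditionally on the training sample, the other terms are independent and centered, with total second moment at most $n^{-1}\|\hat\ell-\ell\|_f^2E\|X\|^2$. Finally $\bar X\,n^{-1}\sum_i\ell(\varepsilon_i)=O_p(n^{-1})$. This proves (A.2).

*The limit.* Let $M=(\mathrm{Id}+IVK)^{-1}$ and $S=IV^{1/2}KV^{1/2}$. Then
$$MV=V^{1/2}(\mathrm{Id}+S)^{-1}V^{1/2}=VM^*. \tag{A.3}$$
Since $VKP=0$, we have $MP=P$, and therefore
$$I\Omega K=P+\mathrm{Id}-M=\mathrm{Id}-MQ. \tag{A.4}$$
Continuity of inversion gives $\|\hat\Omega-\Omega\|\overset p\to0$. Substituting (A.1), (A.2) and (A.4) into (2.3) yields
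$$\hat\beta-\beta=\frac1n\sum_i\{MW_i+\ell(\varepsilon_i)\Omega X_i\}+o_p(n^{-1/2}). \tag{A.5}$$
The two terms in braces are centered and uncorrelated. As $Q\Omega=VM^*$, their total covariance is
$$MVM^*+I\Omega K\Omega=MVM^*+\Omega-MQ\Omega=\Omega .$$
The central limit theorem in $H$, applied to (A.1) and (A.5), gives both limits in (ii).

Since $E\varepsilon\ell(\varepsilon)=1$, we have $I^{-1}\le\sigma^2$, and (A.3) gives $MV\le V$. Thus $\Omega\le\Omega_{\rm or}$. With $T=K^{1/2}VK^{1/2}$,
$$K^{1/2}\Omega_{\rm or}K^{1/2}=\sigma^2P+T,\qquad K^{1/2}\Omega K^{1/2}=I^{-1}P+(\mathrm{Id}+IT)^{-1}T .$$
Part (iii) follows by continuous mapping. If $V\ne0$, then $T\neq0$ because $W$ lies in the closed range of $K$. Hence $\Omega\ne\Omega_{\rm or}$. □

### A.4. Proof of Theorem 3

The perturbed covariance is $K+\sum_at_aE(s_aX\otimes X)+O(|t|^2)$. By Lemma 1,
$$\beta_u=\beta+h+Dt+o(|u|),\qquad Dt=\sum_{a\le m}t_aE(s_aW).$$
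Since $\sqrt f$ has a square integrable derivative and $E\|X\|^2<\infty$, the model is differentiable in quadratic mean at $u=0$. Its score in direction $(t,h)$ is
$$\sum_at_as_a(X)+\ell(\varepsilon)\langle h+Dt,X\rangle .$$
The information form $|t|^2+I\langle Kh,h\rangle+I\langle KDt,Dt\rangle$ is nonsingular. The Cramér–Rao covariance for $\beta_u$ is therefore
$$\Omega_m=I^{-1}K_J^{-1}+D(\mathrm{Id}+ID^*KD)^{-1}D^*=I^{-1}K_J^{-1}+(\mathrm{Id}+IV_mK)^{-1}V_m,$$
where $V_m=DD^*$. By Parseval's identity $V_m\to V$ in trace norm, so $\Omega_m\to\Omega$.

We use the local asymptotic minimax theorem [16, Theorem 8.11]. In a model that is differentiable in quadratic mean with nonsingular information, it bounds the local minimax risk for a differentiable Euclidean parameter, under any bowl-shaped loss, below by the expected loss under the centered normal law with the Cramér–Rao covariance. Apply it to $\Pi_qB\beta_u$, where the $\Pi_q$ are finite-rank projections increasing to the identity. Letting $m\to\infty$ and then $q\to\infty$ proves the inequality.

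By (A.4), the covariance of the influence function in (A.5) with the score is
$$MDt+(\mathrm{Id}-MQ)(h+Dt)=h+Dt .$$
Le Cam's third lemma gives $\sqrt n(\hat\beta-\beta_{u/\sqrt n})\overset d\to N(0,\Omega)$ under each local sequence, which proves equality. For normal errors both versions have the same $\ell$ and $I$. □

### A.5. Lemmas for growing J

An orthogonal transformation of the Gaussian sample replaces centered moments of $n$ observations by uncentered moments of $n-1$ observations. This changes thresholds only by a factor $1+o(1)$. We therefore use uncentered moments in the upper bounds, and work in the closed span of the $\psi_j$. Put
$$Z_j=\pi_j^{-1/2}\zeta_j,\qquad x=(\log n/n)^{1/2},\qquad \kappa=k\log n/\sqrt n\to0 .$$
Note that $k\to\infty$, $kx\le\kappa$ and $kx^2=\kappa/\sqrt n$.

Condition (B2) gives $l\pi_l\le Cj\pi_j$ for $l\ge j$, and
$$\frac{\max(\pi_j,\pi_l)}{|\pi_j-\pi_l|}\le\frac{C\max(j,l)}{|j-l|}.$$
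Hence, for $j\le k$,
$$\sum_{l\le k,\,l\ne j}(a_{jl}^2+a_{lj}^2)\le Ck^2,\qquad \sum_{l\ne j}\frac{\pi_l}{|\pi_j-\pi_l|}\le Cj\log(2j), \tag{A.6}$$
where the second sum is split at $l=2j$.

We use the following form of the Koltchinskii–Lounici inequality [11]. If a centered Gaussian vector in a Hilbert space has covariance of norm at most $C$ and trace at most $Ct$, with $1\le t\le n$, then its sample covariance has operator norm error at most $C'\sqrt{t/n}$ with probability at least $1-e^{-t}$.

Let $B_j$ be diagonal in the basis $(\psi_l)$, with entry $\pi_j$ at $l=j$ and entries $j|\pi_j-\pi_l|$ elsewhere. Then $B_j\ge c\pi_j\,\mathrm{Id}$. Apply the inequality to $(B_j^{-1/2}X,Z_r)$ with $t=2\log n$, and to $(K+\pi_k)^{-1/2}X$ with $t=k$. By a union bound, the following event $\mathcal E$ has probability tending to one: for all $j,r\le k$,
$$\|B_j^{-1/2}\Delta B_j^{-1/2}\|\le Cx,\qquad \|B_j^{-1/2}\Delta\psi_r\|\le Cx\pi_r^{1/2}, \tag{A.7}$$
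$$\|(K+\pi_k)^{-1/2}\Delta(K+\pi_k)^{-1/2}\|\le\gamma:=C\sqrt{k/n}. \tag{A.8}$$
Weighting by spectral gaps is the idea of relative perturbation theory [9]. We combine it with a symmetry: changing the sign of any one score in all observations preserves both $\mathcal E$ and the law of the regressors.

Choose signs so that $\langle\hat\psi_j,\psi_j\rangle\ge0$, and let $\vartheta_j=\hat\pi_j^{1/2}\langle\beta,\hat\psi_j\rangle$. Orthogonality of the empirical scores gives
$$z_j=\vartheta_j+\sigma\xi_j/\sqrt n,\qquad j\le k,$$
where the $\xi_j$ are independent standard normal variables, independent of the regressors.

**Lemma 2.** *Assume (B1)–(B3). On $\mathcal E$, for $j\le k$, we have $|\hat\pi_j/\pi_j-1|\le Cx$ and*
$$\vartheta_j=U_{jj}\theta_j+\tau_j(\xi_j'+\rho_j)/\sqrt n,\qquad |U_{jj}-1|\le C\kappa .$$
*Each $\xi_j'$ is a standard normal function of the regressors, those with $j\notin J$ are independent, and $\Pr(|\rho_j|>C\kappa y)\le4e^{-y^2/2}$ for $y>0$.*

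**Proof.** By (A.7), $K-CxB_j\le\hat K\le K+CxB_j$. Both bounds are diagonal. Since $kx\to0$, their entries with $l<j$ lie above the $j$th entry and those with $l>j$ lie below it. The min–max principle gives $|\hat\pi_j-\pi_j|\le Cx\pi_j$. Hence $\hat\pi_j-\pi_l=(\pi_j-\pi_l)\{1+O(kx)\}$ uniformly in $l\ne j$.

Write $\hat\psi_j=p\psi_j+u$ with $u\perp\psi_j$. For $l\ne j$,
$$(\hat\pi_j-\pi_l)\langle u,\psi_l\rangle=\langle\Delta\hat\psi_j,\psi_l\rangle. \tag{A.9}$$
With (A.7), this gives $\|B_j^{1/2}u\|\le Ckx(\pi_j^{1/2}+\|B_j^{1/2}u\|)$. Therefore $\|B_j^{1/2}u\|\le Ckx\pi_j^{1/2}$ and $p=1-O(k^2x^2)$. For $r\le k$ it follows that $|\langle\Delta\psi_r,u\rangle|\le Ckx^2(\pi_j\pi_r)^{1/2}$.

Put $U_{jr}=(\hat\pi_j/\pi_r)^{1/2}\langle\hat\psi_j,\psi_r\rangle$, so that $\vartheta_j=\sum_rU_{jr}\theta_r$ and $U_{jj}=1+O(\kappa)$. For $r\ne j$ let $\eta_{jr}=n^{-1}\sum_iZ_{ij}Z_{ir}$, which is $O(x)$ by (A.7). Then (A.9) yields
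$$U_{jr}=a_{jr}(\eta_{jr}+\rho_{jr}),\qquad|\rho_{jr}|\le C\kappa/\sqrt n .$$
Set $\rho_{jr}=0$ off $\mathcal E$. Multiplying the scores with indices $r\ne j$ by independent random signs multiplies the $\rho_{jr}$ by those signs and preserves their joint law. By Hoeffding's inequality, $\sqrt n\sum_{r\ne j}a_{jr}\theta_r\rho_{jr}$ is thus sub-Gaussian with scale $C\kappa\tau_j$.

Finally, let $y_j\in\mathbb R^n$ have entries $y_{ij}=\sum_{r\ne j}a_{jr}\theta_rZ_{ir}$, and put $\xi_j'=\sum_iZ_{ij}y_{ij}/|y_j|$. Conditioning on the scores in $J\setminus\{j\}$ shows that $\xi_j'$ is standard normal, and that these variables are independent for $j\notin J$. By (A.8), $|y_j|/\sqrt n=\tau_j\{1+O(\gamma)\}$ on $\mathcal E$. So
$$\sqrt n\sum_{r\ne j}a_{jr}\theta_r\eta_{jr}=\tau_j\xi_j'\{1+O(\gamma)\}.$$
Collect the two remainders in $\tau_j\rho_j$, with $\rho_j=0$ off $\mathcal E$. If $\tau_j=0$, take $\xi_j'=Z_{1j}$ and $\rho_j=0$. □

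**Lemma 3.** *Assume (B1)–(B3), and let $\hat Q_k$ project on the orthogonal complement of $\hat\psi_1,\dots,\hat\psi_k$. Then $n\pi_k\|\hat Q_k\beta\|^2=o_p(d)$ and $\sum_{j>k}\tau_j^2=o(d)$. Moreover $d=O(k)$ and $\hat\sigma\overset p\to\sigma$.*

**Proof.** For $r\in J$ we have $\pi_k/\pi_r\le Ck_J/k\to0$. On $\mathcal E$,
$$\hat Q_k\psi_r=(\hat K-\pi_r)^{-1}\hat Q_k\Delta\psi_r,$$
and the inverse has norm at most $2/\pi_r$ on the range of $\hat Q_k$. By (A.8), $K+\pi_k\le2(\hat K+\pi_k)$, so $\|\hat Q_k(K+\pi_k)^{1/2}\|^2\le6\pi_k$. Using (A.8) again gives $\|\hat Q_k\psi_r\|^2\le C\gamma^2\pi_k/\pi_r$.

For $r\ne r'$, the variable $1_{\mathcal E}\langle\hat Q_k\psi_r,\psi_{r'}\rangle$ has mean zero by sign symmetry. With $\Lambda=\sum_J\theta_r^2/\pi_r^2$, we obtain
$$n\pi_kE(1_{\mathcal E}\|\hat Q_k\beta\|^2)\le Ck\pi_k^2\Lambda .$$
For $j>2k_J$, (B2) gives $\tau_j^2\asymp\pi_j^2\Lambda\le\sum_J\theta_r^2\le C$. Hence $\sum_{j>k}\tau_j^2\le Ck\pi_k^2\Lambda$. Summing over $2k_J<j\le3k_J$ also gives $d\ge ck_J\pi_{3k_J}^2\Lambda$. Since $k\pi_k\le Ck_J\pi_{3k_J}$,
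$$k\pi_k^2\Lambda\le C(k_J/k)d=o(d).$$
This proves the first two claims, and $d\le k+o(d)$. The residuals defining $\hat\sigma$ consist of the errors projected on a space of dimension $n-k$, plus a signal with mean square $\langle\hat K\hat Q_k\beta,\beta\rangle=o_p(d/n)$. Thus $\hat\sigma\overset p\to\sigma$. □

### A.6. Proof of Theorem 4

Let $N_j=\sqrt n(z_j-U_{jj}\theta_j)/v_j$. On $\mathcal E$, this is a standard normal variable plus $\tau_j\rho_j/v_j$. A union bound gives, for any deterministic nonempty $A\subset\{1,\dots,k\}$,
$$\max_{j\in A}|N_j|\le(1+C\kappa)\sqrt{2\log|A|}+O_p(1). \tag{A.10}$$
For distinct $j,l,r$ we have the identity $a_{jl}a_{lr}=a_{jr}(a_{lr}-a_{lj})$. Combining it with (A.6), and treating $r=j$ separately, gives
$$\sum_{l\le k,\,l\ne j}a_{jl}^2v_l^2\le Ck^2v_j^2+Ck^4\theta_j^2 .$$
Also $\hat\pi_j/(\hat\pi_j-\hat\pi_l)=a_{jl}\{1+O(\kappa)\}$ on $\mathcal E$. Minkowski's inequality and (A.10) now show that
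$$|\hat\tau_j(A)-\tau_j|\le O_p(\kappa)v_j+O_p(k^2x)|\theta_j|, \tag{A.11}$$
uniformly in $j\le k$ and $J\subset A\subset\{1,\dots,k\}$. By Lemma 3, $\hat v_j=v_j\{1+o_p(1)\}+O_p(k^2x)|\theta_j|$, uniformly in $j$.

For $j\notin J$ we have $\theta_j=0$, so $\sqrt n|z_j|/\hat v_j\le\{1+o_p(1)\}\sqrt{2\log k}$ uniformly. For $j\in J$, (A.10) with $A=J$ and $k^2x^2\to0$ give, uniformly,
$$\sqrt n|z_j|-(1+\delta)\hat v_j\sqrt{2\log k}\ \ge\ \sqrt n|\theta_j|\{1-o_p(1)\}-\{1+\delta+o_p(1)\}v_jq_n .$$
By (B4), the right side is positive for all $j\in J$ with probability tending to one. □

### A.7. Proof of Theorem 5

(i) Let $\theta$ be the common nonzero coefficient. By (A.6), $\max_{j\le k}\tau_j^2\le Ck^2\theta^2\to0$. Under the uniform prior on $J$, the best selector minimizes the residual sum of squares. Write $\mathbf Z_l$ and $\boldsymbol\varepsilon$ for the data vectors in $\mathbb R^n$. Replacing $r\in J$ by $j\notin J$ changes that sum by
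$$\theta^2|\mathbf Z_r-\mathbf Z_j|^2+2\theta\,\boldsymbol\varepsilon^\top(\mathbf Z_r-\mathbf Z_j).$$
The squared length is $2n\{1+o_p(1)\}$ uniformly. Given $\boldsymbol\varepsilon$, the variables $\boldsymbol\varepsilon^\top\mathbf Z_l/|\boldsymbol\varepsilon|$ are independent standard normal. Choose $r$ to minimize them over $J$ and $j$ to maximize them over $\{1,\dots,p\}\setminus J$. Since $\log(p-s)\sim\log k$, the change equals
$$2\sqrt n\theta\{\sqrt n\theta-\sigma q_n+o_p(q_n)\},$$
which is negative with probability tending to one. So the average success probability of the best selector tends to zero.

(ii) For $j\le k$ outside $J$, define on $H_k$
$$w_j=\tau_j^{-2}\sum_{r\in J}(\pi_r/\pi_j)^{1/2}\theta_ra_{jr}^2\psi_r,\qquad A_jb=\langle w_j,b\rangle\psi_j-\langle\psi_j,b\rangle w_j,$$
and $L_j=K^{1/2}A_jK^{-1/2}$. The operator $A_j$ is skew-symmetric, $K^{1/2}A_j\beta=\psi_j$, and $\|w_j\|\le Ck/\tau_j$. For $F=\sum_lF_l\psi_l$, direct substitution gives
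$$\langle L_jF,\psi_j\rangle=\tau_j^{-2}\sum_{r\in J}\theta_ra_{jr}^2F_r,\qquad 
\langle L_jF,F\rangle=F_j\tau_j^{-2}\sum_{r\in J}\theta_ra_{jr}F_r. \tag{A.12}$$
If $X$ has covariance $OKO^*$, then $Z=K^{-1/2}O^*X$, computed on $H_k$, is standard normal. Its derivative along $Oe^{uA_j}$ is $L_j^*Z$. The score of $X$ in this direction is therefore $-\langle L_jZ,Z\rangle$, which has variance $\tau_j^{-2}$ at every $O$.

Put $u=2M\tau_j/\sqrt n$ and $O=e^{-uA_j}$, and take
$$K'=OKO^*,\qquad\beta'=\beta+M\sigma(n\pi_j)^{-1/2}O\psi_j .$$
The span of $\{\psi_l:l\in J\cup\{j\}\}$ is invariant under $O$, so the new support lies in $J\cup\{j\}$. Since $u\|w_j\|\to0$,
$$\pi_j^{1/2}\langle\beta,O\psi_j\rangle=\sin(u\|w_j\|)/\|w_j\|\sim u .$$
Thus $\sqrt n\theta_j'\ge M(\tau_j+\sigma)\ge Mv_j$ for large $n$.

Join the two models by first rotating $K$ and then shifting $\beta$. The Hellinger distance for one observation is at most half the integral of the root information along this path, which is $3M/(2\sqrt n)$. The affinity of the $n$-sample laws therefore stays bounded away from zero, and no consistent test exists.

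(iii) Keep $\beta=\beta_r\psi_r$ fixed and interchange $\psi_r$ and $\psi_{r+1}$ in $K$. The support becomes $\{r+1\}$. The Kullback–Leibler divergence between the samples is $n(\pi_r-\pi_{r+1})^2/(2\pi_r\pi_{r+1})=O(n/r^2)=O(1)$. □

### A.8. Proof of Theorem 6

Work on $\mathcal E\cap\{\check J=J\}$. By (A.10) and (B4), $|z_r|\le3|\theta_r|$ for all $r\in J$ with probability tending to one, and then $\hat\tau_j(J)\le4\tau_j$. For $j\notin J$, (A.11) therefore gives $|\hat\tau_j(J)^2-\tau_j^2|=o_p(\tau_jv_j)$. With Lemma 3, this yields
$$v_j|\hat\omega_j-\omega_j|=o_p(\tau_j/v_j^2)=o_p(\omega_j^{1/2}) \tag{A.13}$$
uniformly in $j$.

Let $b=\check\beta-\beta$ and $f_j=\sqrt{n\hat\pi_j}\langle b,\hat\psi_j\rangle$. For $j\in J$ we have $f_j=\sigma\xi_j$, and we put $g_j=\xi_j$. For the other $j\le k$,
$$f_j=\{\omega_j\sigma\xi_j-(1-\omega_j)\tau_j\xi_j'\}-(1-\omega_j)\tau_j\rho_j+(\hat\omega_j-\omega_j)v_jN_j .$$
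The term in braces has variance $\sigma^2\omega_j$; write it as $\sigma\omega_j^{1/2}g_j$. By Lemma 2, $g$ is a standard normal vector. Since $(1-\omega_j)^2\tau_j^2\le\sigma^2\omega_j$, Lemma 2 and (A.13) show that the last two terms have sum of squares $o_p(d)$. By the Cauchy–Schwarz inequality and Lemma 3,
$$n\langle\hat Kb,b\rangle=\sigma^2\sum_{j\le k}\omega_jg_j^2+o_p(d),\qquad n\pi_k\|b\|^2\le2\sum_{j\le k}f_j^2+n\pi_k\|\hat Q_k\beta\|^2=O_p(d).$$
By (A.8), $|\langle\Delta b,b\rangle|\le2\gamma\langle(\hat K+\pi_k)b,b\rangle=o_p(d/n)$. This proves the first expansion.

For the oracle, $f_j=\sigma\xi_j$ on $J$ and $f_j=-\tau_j(\xi_j'+\rho_j)$ off $J$. The same argument applies with $d_{\rm or}\ge d$ in place of $d$. Finally, $\sum_{j\le k}\omega_jg_j^2$ has mean $d\{1+o(1)\}$ and variance at most $2d$. □

### A.9. Proof of Theorem 7

We integrate by parts over the rotation group, following the idea of Wahl's equivariant van Trees inequality [17]. A smooth truncation of the loss turns this into a bound in probability.

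Projecting $T_n$ on $H_k$ does not increase its loss, so assume $T_n\in H_k$. Give $O$ the Haar distribution. Independently, give each $t_r$ the squared-cosine density on its interval. This density vanishes at the endpoints and has Fisher information $O(n/\sqrt{\log k})=o(n)$. Below, $\theta_r,\tau_j,\omega_j,A_j,L_j$ are computed from $\beta(t)$. By Lemma 3, $\sum_{j\le k}\omega_j=d\{1+o(1)\}$ uniformly in $t$.

Put $F=K^{1/2}\{O^*T_n-\beta(t)\}$, so that $\mathrm{PE}(T_n)=\|F\|^2$. For $r\in J$ let $\partial_r=\partial/\partial t_r$. For the other $j\le k$ let $\partial_j$ be the derivative along $Oe^{uA_j}$ at $u=0$. With the data held fixed,
$$\partial_rF=-\psi_r,\qquad\partial_jF=-\psi_j-L_jF .$$
Let $S_j$ be the result of applying $\partial_j$ to the logarithm of the joint density of data and parameters. By the calculation in Section A.7,
$$S_j=\sum_iZ_{ij}\Big(\frac{\varepsilon_i}{\sigma^2}-\frac1{\tau_j^2}\sum_{r\in J}\theta_ra_{jr}Z_{ir}\Big),\qquad j\notin J .$$
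For $r\in J$, $S_r$ is $\sigma^{-2}\sum_iZ_{ir}\varepsilon_i$ plus a prior score with second moment $o(n)$.

Given $t$, the errors and the scores in $J$, the $S_j$ with $j\notin J$ are independent centered normal variables. Their variances are $n(\sigma^2\omega_j)^{-1}\{1+o_p(1)\}$ uniformly, by the concentration inequality applied to $(\varepsilon/\sigma,(Z_r)_{r\in J})$. Given the errors, the likelihood parts of the $S_r$, $r\in J$, are independent centered normal with variance $n\sigma^{-2}\{1+o_p(1)\}$. Since $\omega_j\le1$ and $d\to\infty$,
$$\Gamma:=\frac{\sigma^2}{nd}\sum_{j\le k}\omega_j^2S_j^2\overset p\to1 .$$
As $E\Gamma$ is bounded, $\Gamma^{1/2}\to1$ in $L_1$.

Fix $c_1\in(c_0,1)$ and a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $[0,c_0]$ and zero on $[c_1,\infty)$. Put $\chi=\chi_0(n\|F\|^2/(\sigma^2d))$. The functions $\chi F_j$ and their derivatives are bounded. Haar measure is invariant under each flow, the $\omega_j$ do not depend on $O$, and $\omega_r=1$ on $J$. Integration by parts thus gives
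$$E\Big(\chi\sum_j\omega_jF_jS_j\Big)=-E\sum_j\omega_j\partial_j(\chi F_j)=E\Big(\chi\sum_j\omega_j+\chi D_1+\frac{2n\chi_0'}{\sigma^2d}D_2\Big), \tag{A.14}$$
where all sums are over $j\le k$ and
$$D_1=\sum_{j\notin J}\omega_j\langle L_jF,\psi_j\rangle,\qquad D_2=\sum_j\omega_jF_j^2+\sum_{j\notin J}\omega_jF_j\langle L_jF,F\rangle .$$
Only the region $\|F\|^2\le\sigma^2d/n$ contributes. There, (A.12), (A.6) and $\omega_j^2/\tau_j^2\le\omega_j/\sigma^2$ give
$$|D_1|\le\Big(\sum_{j\notin J}\frac{\omega_j^2}{\tau_j^2}\Big)^{1/2}\Big(\sum_{j\notin J}\sum_{r\in J}a_{jr}^2F_r^2\Big)^{1/2}\le Ck\sqrt d\,\|F\|=o(d),$$
$$|D_2|\le\|F\|^2+\|F\|^3/\sigma=O(d/n).$$
So the right side of (A.14) is $d\{E\chi+o(1)\}$. By the Cauchy–Schwarz inequality, the left side is at most
$$\sqrt{c_1}\,d\,E(\chi\Gamma^{1/2})=\sqrt{c_1}\,d\{E\chi+o(1)\}.$$
Since $c_1<1$, it follows that $E\chi\to0$. The prior average of $\Pr\{n\,\mathrm{PE}(T_n)\le c_0\sigma^2d\}$ is at most $E\chi$, which proves the theorem. □

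## References

[1] P.J. Bickel, On adaptive estimation, Annals of Statistics 10 (1982) 647–671.

[2] C. Butucea, M. Ndaoud, N.A. Stepanova, A.B. Tsybakov, Variable selection with Hamming loss, Annals of Statistics 46 (2018) 1837–1875.

[3] R.D. Cook, I.S. Helland, Z. Su, Envelopes and partial least squares regression, Journal of the Royal Statistical Society: Series B 75 (2013) 851–877.

[4] D.D. Cox, A penalty method for nonparametric estimation of the logarithmic derivative of a density function, Annals of the Institute of Statistical Mathematics 37 (1985) 271–288.

[5] P. Hall, J.L. Horowitz, Methodology and convergence rates for functional linear regression, Annals of Statistics 35 (2007) 70–91.

[6] I.S. Helland, Maximum likelihood regression on relevant components, Journal of the Royal Statistical Society: Series B 54 (1992) 637–647.

[7] I.S. Helland, T. Almøy, Comparison of prediction methods when only a few components are relevant, Journal of the American Statistical Association 89 (1994) 583–591.

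[8] L. Hucker, M. Wahl, A note on the prediction error of principal component regression in high dimensions, arXiv:2212.04959, 2022.

[9] M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, Advances in Mathematics 412 (2023) 108808.

[10] J. Kim, H. Fu, P. Bartlett, J.D. Lee, J. Wu, Principal component regression dominates all monotone spectral filters for linear regression, arXiv:2609.39440, 2026.

[11] V. Koltchinskii, K. Lounici, Concentration inequalities and moment bounds for sample covariance operators, Bernoulli 23 (2017) 110–133.

[12] E.R. Lee, B.U. Park, Sparse estimation in functional linear regression, Journal of Multivariate Analysis 105 (2012) 1–17.

[13] L. Ma, H. Kang, L. Liu, Semiparametric efficient dimension reduction in multivariate regression with an inner envelope, arXiv:2205.11573, 2022.

[14] I. Silin, J. Fan, Canonical thresholding for nonsparse high-dimensional linear regression, Annals of Statistics 50 (2022) 460–486.

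[15] Z. Su, B. Li, R.D. Cook, Envelope model for function-on-function linear regression, Journal of Computational and Graphical Statistics 32 (2023) 1624–1635.

[16] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.

[17] M. Wahl, Van Trees inequality, group equivariance, and estimation of principal subspaces, arXiv:2107.08723, 2021.

[18] M. Wu, J. Antonelli, Z. Su, Envelope-based partial least squares in functional regression, arXiv:2505.14876, 2025.

[19] X. Zhang, C. Wang, Y. Wu, Functional envelope for model-free sufficient dimension reduction, Journal of Multivariate Analysis 163 (2018) 37–50.
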